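# Identifiability and Asymptotics for Homogeneous Linear ODE Systems Observed at Arbitrary Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. (2024a) proved that a $d$-dimensional linear ODE system with distinct real eigenvalues and a cyclic initial state is determined by $d+1$ equally spaced observations of one trajectory. They left irregular spacing open. We remove the spacing assumption. Any $d(d+1)/2+1$ distinct times determine the system among all real systems, even when eigenvalues repeat, and the remaining hypotheses are necessary. For almost every real spectrum, any $\max\{2d+2,1000\}$ distinct times suffice, and $2d+2$ is optimal. For almost every choice of times, $\lfloor 3(d+1)/2\rfloor$ observations determine all cyclic systems with real spectrum at once, and this is optimal for every $d\ge2$. No bound is placed on the frequencies of competing systems. We also obtain consistency and asymptotic normality of nonlinear least squares under irregular and replicated designs.

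## 1 Introduction

Linear ordinary differential equations (ODEs) are basic models of interacting quantities, and their coefficients are often read as causal effects. Such a reading is justified only if error-free data determine the coefficients. In many experiments the data are a few snapshots of one trajectory, taken at times the analyst did not choose.

Stanhope et al. (2014) characterized identifiability from a whole trajectory. Wang et al. (2024a) gave a sufficient condition for equally spaced observations and named irregular spacing as a direction for future work. Their proof recovers the transition matrix $e^{A\Delta}$ and takes its logarithm. With irregular times there is no common transition matrix, and their conclusion can fail: an oscillating system may pass through the observations of a non-oscillating one. We bound the number of observations for which this can happen.

Our contributions are as follows.

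**Identifiability from arbitrary times.** We characterize the systems that are determined by every sufficiently large set of times, and show that $d(d+1)/2+1$ times always suffice (Theorem 4).

**Optimal linear sample sizes.** Excluding a null set of spectra lowers the number to exactly $2d+2$ for all large $d$, with the times still arbitrary (Theorem 5). Excluding a null set of times instead lowers it to exactly $\lfloor3(d+1)/2\rfloor$ (Theorem 6). We also show that $d+1$ times can work only if they nearly form a grid (Proposition 7).

**Inference under general designs.** The nonlinear least squares (NLS) estimator is consistent and asymptotically normal whenever the limiting design has enough support points (Theorem 8).

## 2 Identifiability Conditions for Irregular Observations

We study the system
$$\dot x(t)=Ax(t),\qquad x(0)=x_0,$$
where $x_0\in\mathbb R^d$ and $A\in\mathbb R^{d\times d}$ are both unknown. A *schedule* of size $n$ is a set $T=\{t_1<\dots<t_n\}\subset[0,\infty)$. We use the notion of identifiability of Wang et al. (2024a).

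**Definition 1.** The schedule $T$ *identifies* $(x_0,A)$ if no other pair $(x_0',A')\in\mathbb R^d\times\mathbb R^{d\times d}$ satisfies $e^{A't}x_0'=e^{At}x_0$ for all $t\in T$.

The following conditions concern only the true system. Its competitors are unrestricted.

- **A1.** The vectors $x_0,Ax_0,\dots,A^{d-1}x_0$ span $\mathbb R^d$, that is, $x_0$ is cyclic.
- **A2.** The eigenvalues of $A$ are real and distinct.
- **A2′.** The eigenvalues of $A$ are real.

The theorem of Wang et al. (2024a) says that under A1 and A2, every equally spaced schedule of size $d+1$ identifies $(x_0,A)$.

### 2.1 Reduction to a Scalar Problem

Let $p$ be the characteristic polynomial of $A$ and let $D=d/dt$. Let $V$ be the $d$-dimensional space of real solutions of $p(D)f=0$.

**Definition 2.** An *alias* on $T$ is a pair $(f,\mu)$, where $\mu\in\mathbb C\setminus\mathbb R$ and $f=f_1+if_2$ with $f_1,f_2\in V$ linearly independent, such that
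$$f(t)=e^{\mu t}\qquad\text{for all }t\in T.$$

**Lemma 3.** *Assume A1 and A2′, and let $|T|\ge d+1$. If there is no alias on $T$, then $T$ identifies $(x_0,A)$. Under A2 the converse also holds.*

The proof is in Appendix A.2. For example, let $d=2$, let the eigenvalues be $0$ and $\log2$, and let $\zeta=e^\mu$ be a root of $z^2+3z+7$. Then $\zeta^4=15\zeta-14$, so
$$(2-\zeta)+(\zeta-1)2^t=e^{\mu t}\qquad\text{for }t=0,1,4.$$
Thus A1 and A2 do not guarantee identifiability from $d+1$ irregular observations.

### 2.2 Identifiability from Every Schedule

**Theorem 4.** *The following are equivalent.*

1. *A1 and A2′ hold.*
2. *Every schedule of size $d(d+1)/2+1$ identifies $(x_0,A)$.*
3. *For some $n$, every schedule of size $n$ identifies $(x_0,A)$.*

*Moreover, for each $d\ge2$, some schedule of size $3d-3$ fails to identify some system satisfying A1 and A2. In particular, the size in statement 2 is optimal for $d=2,3$.*

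The proof is in Appendices A.3 and A.5. The upper bound comes from taking the modulus of the alias equation, which eliminates the unknown frequency.

The phase carries further information. The next theorem, our principal result, uses it to obtain a linear bound.

**Theorem 5.**

*(a) For each $d$ there is a Lebesgue null set $\mathcal N_d\subset\mathbb R^d$ with the following property. If A1 and A2 hold and the vector of eigenvalues $\lambda_1<\dots<\lambda_d$ is not in $\mathcal N_d$, then **every** schedule of size at least $\max\{2d+2,1000\}$ identifies $(x_0,A)$.*

*(b) Let $d\ge4$. If A1 and A2 hold and $\lambda_d-\lambda_1<2(\lambda_2-\lambda_1)$, then some schedule of size $2d+1$ does not identify $(x_0,A)$.*

The proof is in Appendices A.4 and A.5. In (a), the times may be chosen by an adversary who knows the system. The spectra in (b) form a nonempty open set, so $2d+2$ is the exact threshold for all $d\ge499$. For these $d$, Theorem 4 shows that $\mathcal N_d$ cannot be empty. We have not optimized the constant $1000$.

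### 2.3 Identifiability from Almost Every Schedule

We now exchange the roles of the system and the schedule.

**Theorem 6.** *Let $d\ge2$ and $n_d=\lfloor3(d+1)/2\rfloor$.*

*(a) Lebesgue almost every schedule of size $n_d$ identifies **all** systems satisfying A1 and A2′.*

*(b) There is a set of schedules of size $n_d-1$, of positive measure, each of which fails to identify some system satisfying A1 and A2.*

The proof is in Appendix A.6.

### 2.4 Identifiability from $d+1$ Observations

**Proposition 7.** *Assume A1 and A2′, and let $|T|=d+1$.*

*(a) If $T$ is contained in a set of $d+2$ equally spaced times, then $T$ identifies $(x_0,A)$.*

*(b) If A2 holds and $T$ identifies $(x_0,A)$, then there is $\Delta>0$ such that every gap $t_{j+1}-t_j$ equals $\Delta$ or $2\Delta$.*

*(c) For every $T$, the schedule $T\cup\{t\}$ identifies $(x_0,A)$ for all but countably many $t$.*

The proof is in Appendix A.7. Part (a) contains the theorem of Wang et al. (2024a), and also allows repeated eigenvalues and one skipped observation.

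## 3 Asymptotic Properties of the NLS Estimator

Write $\theta=(x_0,A)$ and $x(t;\theta)=e^{At}x_0$. We observe
$$y_i=x(t_{ni};\theta^*)+\epsilon_i,\qquad i=1,\dots,n,$$
at deterministic times in a fixed compact interval. Times may repeat. The estimator $\hat\theta_n$ minimizes
$$M_n(\theta)=\frac1n\sum_{i=1}^n\|y_i-x(t_{ni};\theta)\|^2$$
over a set $\Theta$. We assume the following.

- **B1.** $\Theta$ is compact and $\theta^*$ lies in its interior.
- **B2.** The errors are i.i.d., with mean zero and finite covariance $\Sigma$.
- **B3.** The empirical distribution of the times converges weakly to a measure $\xi$, whose support contains a schedule of size at least $d+1$ that identifies $\theta^*$.

Let $S(t)$ be the Jacobian of $x(t;\theta)$ in $\theta$ at $\theta^*$. Put $H=\int S^\top S\,d\xi$ and $W=\int S^\top\Sigma S\,d\xi$.

**Theorem 8.** *If $\theta^*$ satisfies A1 and A2′ and B1–B3 hold, then $H$ is positive definite, $\hat\theta_n\to\theta^*$ in probability, and*
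$$\sqrt n(\hat\theta_n-\theta^*)\xrightarrow{d}N(0,H^{-1}WH^{-1}).$$

The proof is in Appendix A.8. By Theorem 4, the support condition in B3 holds as soon as $\xi$ has more than $d(d+1)/2$ support points. Theorems 5 and 6 give linear counts. The equally spaced design of Wang et al. (2024a) corresponds to uniform $\xi$.

## 4 Related Work

### 4.1 Identifiability of Linear ODE Systems

The closest earlier results are those of Stanhope et al. (2014) and Wang et al. (2024a). The necessity of A1 is due to the former. Their equally spaced results rest on the criterion of Culver (1966) for a unique real logarithm. That criterion also covers repeated eigenvalues on a complete grid, and we claim no novelty for that case.

Other work treats affine systems (Duan et al., 2020), identifiability scores (Qiu et al., 2022), sparse matrices (Casolo et al., 2026) and recovery from sets of trajectories (Pan and Bölcskei, 2026). Wang et al. (2024b) allow hidden confounders. In the corrected version of that paper, the discrete results assume equal spacing and bound the frequencies of all competitors. We know of no earlier bound that holds for all schedules and unrestricted competitors.

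### 4.2 Aliasing and Generic Sampling

Aliasing can be removed by combining suitably chosen grids (Cuyt and Lee, 2017; Schaa and Berger, 2026; Oussa, 2026). Sontag (2002) showed that $2r+1$ generic experiments suffice for an analytic model with $r$ parameters. Applied directly here, this gives $2(d^2+d)+1$ generic times, compared with $\lfloor3(d+1)/2\rfloor$ in Theorem 6. These results concern designed or generic times, whereas Theorems 4 and 5 cover all times.

### 4.3 Exponential Sums and Functional Transcendence

We use the classical bound on real zeros of exponential sums (Pólya and Szegő, 1976, Part V) and the theorem of Ax (1971). Using Ax's theorem to bound the dimension of solution families of exponential equations is an established method; see Kirby (2009). The main work here is to handle the rational relations among exponents that an adversarial schedule can create.

## 5 Conclusion

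A cyclic linear system with real spectrum can be identified without any spacing assumption. We found the exact sample size for almost every schedule and, in large dimension, for almost every spectrum.

Two questions remain. We have not determined the exact threshold in Theorem 5 for all $d<499$. For $d\ge4$, we have only placed the worst case over all systems and all schedules between $3d-2$ and $d(d+1)/2+1$. That upper bound counts real zeros of $f_1^2+f_2^2-1$ for sparse exponential sums, a problem of the type studied by Koiran et al. (2015).

## Appendix A. Detailed Proofs

The existence of an alias is unaffected by translating $T$, by adding a constant to all eigenvalues, or by multiplying times and dividing eigenvalues by the same positive number. We therefore allow negative times below.

### A.1 Three Standard Tools

Say that $f$ has *order at most $m$* if $q(D)f=0$ for a polynomial $q$ of degree $m$ with only real roots.

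**Lemma 9.** *A nonzero real or complex function of order at most $m$ has at most $m-1$ real zeros, counted with multiplicity.*

This follows by taking real or imaginary parts and applying Rolle's theorem inductively to $e^{-\lambda t}f$. In particular, every square minor of a matrix $(e^{\lambda_kt_j})$ with distinct real $\lambda_k$ and distinct real $t_j$ is nonzero.

**Lemma 10.** *Let $X$ be the zero set of finitely many real-analytic functions on an open subset of $\mathbb R^m\times\mathbb R^k$. If its projection to $\mathbb R^m$ is not null, then $X$ contains the graph of an analytic map on an open ball $\Omega\subset\mathbb R^m$.*

Indeed, $X$ is a countable union of analytic submanifolds (Bierstone and Milman, 1988). By Sard's theorem, the projection is a submersion at some point of one of them. The implicit function theorem gives the map.

For a ball $\Omega$, let $K$ be the fraction field of the complex-valued real-analytic functions on $\Omega$. The *rank* of a finite family in $K$, or of the field it generates, is the rank of its Jacobian over $K$. We write $\operatorname{td}$ for transcendence degree, over $\mathbb C$ unless indicated otherwise.

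**Lemma 11** (Ax, 1971, Theorem 3). *Let $z_1,\dots,z_s$ be analytic on $\Omega$ and $\mathbb Q$-linearly independent modulo constants. If a finitely generated extension $L\subset K$ of $\mathbb C$ contains all $z_i$ and $e^{z_i}$, then*
$$\operatorname{td}L\ge s+\operatorname{rank}L.$$

Ax states this for $L=\mathbb C(z,e^z)$. The general case follows because adjoining an algebraic element does not change the rank, while adjoining a transcendental element raises it by at most one. Note also that a real-valued family and a purely imaginary family, each independent modulo constants, are jointly independent.

### A.2 Proof of Lemma 3

By A1, the coordinates of $x(t)$ are linearly independent, so they form a basis of $V$. By Lemma 9, the restriction $V|_T$ has dimension $d$.

Suppose there is no alias, and let $(x_0',A')$ give the same observations. Define $p'$ and $V'$ from $A'$. Then $V|_T\subset V'|_T$. Since $\dim V'=d$, equality holds and restriction is injective on $V'$.

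If $A'$ had a nonreal eigenvalue $\mu$, then $\operatorname{Re}e^{\mu t}$ and $\operatorname{Im}e^{\mu t}$ would agree on $T$ with two independent elements of $V$. This would be an alias. So $p'$ has only real roots.

If $p'\ne p$, some root $\lambda$ has higher multiplicity in $p'$ than its multiplicity $m\ge0$ in $p$. The function $t^me^{\lambda t}\in V'\setminus V$ agrees on $T$ with an element of $V$. Their difference is nonzero, has order at most $d+1$, and has $d+1$ zeros. This contradicts Lemma 9.

Hence $V'=V$ and the two trajectories coincide. Thus $x_0'=x_0$ and $(A'-A)x(t)=0$ for all $t$. By A1, $A'=A$.

Conversely, assume A2 and let $(f,\mu)$ be an alias. Complete $f_1,f_2$ to a basis of $V$ with $d-2$ of the functions $e^{\lambda_kt}$. Then
$$x(t)=B\,(f_1(t),f_2(t),\dots,e^{\lambda_kt},\dots)^\top$$
with $B$ invertible. Replace $f_1,f_2$ by $\operatorname{Re}e^{\mu t},\operatorname{Im}e^{\mu t}$. The result is a trajectory of a real system with eigenvalue $\mu$, and it has the same values on $T$. ∎

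### A.3 Proof of the Equivalence in Theorem 4

**1 implies 2.** Let $(f,\mu)$ be an alias on $T$, with $\mu=a+ib$. Then $|f(t)|^2-e^{2at}$ vanishes on $T$. We claim that
$$|f(t)|^2-e^{2at}\not\equiv0.\tag{1}$$
Write $f=\sum_\lambda q_\lambda(t)e^{\lambda t}$ with nonzero polynomials $q_\lambda$. The largest and smallest $\lambda$ contribute terms $|q_\lambda|^2e^{2\lambda t}$ that do not cancel within $|f|^2$. If (1) failed, both would equal $a$, and $|q_a|\equiv1$. Then $f$ would be a constant multiple of $e^{at}$, contrary to the independence of $f_1,f_2$.

The products of two elements of $V$, together with $e^{2at}$, span a $D$-invariant space of dimension at most $d(d+1)/2+1$. On this space $D$ has only real eigenvalues. Lemma 9 therefore gives
$$|T|\le d(d+1)/2\qquad\text{whenever }T\text{ carries an alias.}\tag{2}$$
Now apply Lemma 3.

**2 implies 3.** This is immediate.

**3 implies 1.** If A1 fails, choose $v\ne0$ orthogonal to all $A^kx_0$. Then $A+vv^\top$ gives the same trajectory.

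If $A$ has a nonreal eigenvalue, let $\Pi$ be its spectral projector. The real matrix $A'=A+2\pi i(\Pi-\overline\Pi)$ differs from $A$ and satisfies $e^{A'}=e^A$. So no schedule of integers identifies the system. ∎

### A.4 Proof of Theorem 5(a)

Suppose that the spectra admitting an alias on $\max\{2d+2,1000\}$ times form a set that is not null. We use Ax's theorem to show that a certain space of linear functionals is large, and then show directly that it is small.

**Step i: Normalization.** By Lemma 10, there are a ball $\Omega$ of spectra $\lambda$ and analytic functions $t_j$, $w_k$, $\mu=a+ib$ on $\Omega$ giving aliases
$$\sum_kw_ke^{\lambda_kt_j}=e^{\mu t_j}.$$
Choose a point at which every $w_k\not\equiv0$ is nonzero. Freeze at this point the $\lambda_k$ with $w_k\equiv0$, and discard those indices.

From now on $d$ denotes the number of remaining indices, and $\Omega\subset\mathbb R^d$. By (2), $d(d+1)/2\ge1000$, so $d\ge45$. Keep only $n=2d+2$ times.

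Put $\alpha_k=(\lambda_k-a)/b$ and $\tau_j=b(t_j-t_1)$. Define vectors in $K^n$ by
$$E_k=(e^{\alpha_k\tau_j})_j,\qquad Y=(e^{i\tau_j})_j.$$
Products and inverses of vectors are taken coordinatewise. After replacing $w_k$ by $w_ke^{(\lambda_k-\mu)t_1}$, we have
$$Y=\sum_kw_kE_k,\qquad Y^{-1}=\sum_k\bar w_kE_k.\tag{3}$$
Since $\lambda=b\alpha+a\mathbf 1$, we have $\operatorname{rank}\alpha\ge d-2$.

We claim that $\operatorname{rank}\tau\ge d-2$ as well. Otherwise, at some point there is a directional derivative $\partial$ with $\partial\tau=0$ and $\partial\alpha\ne0$, and with all $w_k\neq 0$. By (3), the nonzero function
$$\sum_k(\partial w_k+w_k\,\partial\alpha_k\,t)e^{\alpha_kt}$$
vanishes at all $n$ points $\tau_j$. It has order at most $2d$, contrary to Lemma 9.

Call $k$ and $l$ *parallel* if $w_k\bar w_l=\bar w_kw_l$ in $K$. Suppose $d-1$ indices, say $2,\dots,d$, were mutually parallel. Then (3) would give
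$$\operatorname{Im}(\bar w_2e^{i\tau_j})=\operatorname{Im}(w_1\bar w_2)e^{\alpha_1\tau_j}.$$
This is a nontrivial analytic equation in $\tau_j$ whose coefficients depend on four real functions. Where those functions have constant rank, $\tau$ is locally constant on their level sets. So $\operatorname{rank}\tau\le4$, a contradiction.

Thus every parallel class has at most $d-2$ members. We may relabel so that neither of $1,2$ is parallel to either of $3,4$.

**Step ii: Transcendence degrees.** Let $\rho$ and $s$ be the dimensions, modulo constants, of the $\mathbb Q$-spans of $\{\tau_j\}$ and $\{\alpha_k\tau_j\}$ respectively. By Step i and $\tau_1=0$,
$$d-2\le\rho\le n-1.$$
Define integers $c_1,c_2\ge0$ by
$$\operatorname{td}\mathbb C(\alpha,\tau)=d+\rho-c_1,\qquad\operatorname{td}\mathbb C(E)=s-c_2,$$
where $\mathbb C(E)$ is generated by all entries of all $E_k$.

The entries of $Y$ are algebraic over $\mathbb C(E)$. To see this, let $v$ be any valuation of $\mathbb C(E,Y)$ that is trivial on $\mathbb C(E)$. By (3) and Lemma 9, every entry of $Y$ is a $\mathbb C(E)$-linear combination of any $d$ entries. Hence $\min_jv(Y_j)$ is attained at $n-d+1$ or more indices. The same holds for the maximum, by using $Y^{-1}$. These two index sets meet, so all $v(Y_j)$ equal $v(Y_1)=v(1)=0$. A transcendental entry would have nonzero value under some such valuation, so there is none.

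Lemma 11, applied to bases chosen among the $\alpha_k\tau_j$ and the $i\tau_j$, now gives
$$s+\rho+d-2\le\operatorname{td}\mathbb C(\alpha,\tau,E,Y)\le(d+\rho-c_1)+(s-c_2).$$
Therefore
$$c_1+c_2\le2.\tag{4}$$
Put $m=n-\rho+c_1$. Then $1\le m\le d+6$.

**Step iii: A space of dimension at least $m$.** Let $U\subset\mathbb C^n$ be the solution space of all equations $\sum r_ju_j=0$ with $r_j\in\mathbb Z$ and $\sum r_j\tau_j$ constant. Define $\mathcal H\subset(\mathbb C^n)^d$ in the same way from the $\alpha_k\tau_j$. Their dimensions are $\rho$ and $s$.

Let $X\subset K^n$ be the span of $E_1,\dots,E_d$. Define a linear map $\Phi:K\otimes(\mathcal H\oplus U)\to(K^n/X)^2$ by
$$\Phi((u_k)_k,\varphi)=\Big(\sum_kw_ku_kE_k-\varphi Y,\ \ \sum_k\bar w_ku_kE_k+\varphi Y^{-1}\Big).$$

The $\mathbb C$-derivations $\partial:\mathbb C(E,Y)\to K$ form a $K$-space of dimension $s-c_2$. Each integer relation above makes a monomial in the entries of $E$ or $Y$ constant. So
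$$\partial\mapsto\big((\partial E_k/E_k)_k,\ \partial Y/Y\big)$$
embeds this space in the domain of $\Phi$. By Cramer's rule, $w_k,\bar w_k\in\mathbb C(E,Y)$. Differentiating (3) shows that the embedded space lies in $\ker\Phi$. Hence $\operatorname{rank}\Phi\le\rho+c_2$.

Let $N_\infty\subset K^n\oplus K^n$ consist of the functionals that vanish on $X\oplus X$ and on the image of $\Phi$. By (4) and $n=2d+2$,
$$\dim N_\infty\ge2(n-d)-\rho-c_2\ge m.\tag{5}$$

**Step iv: Constraints involving only four indices.** For $P\in\mathbb C^d$, put
$$U_P=\{u\in U:(P_ku)_k\in\mathcal H\},\qquad Z=\{P:\dim U_P\ge\rho-c_1\}.$$
The set $Z$ is an algebraic cone, because it is cut out by minors of a matrix that is linear in $P$.

The derivations $\mathbb C(\alpha,\tau)\to K$ that vanish on $\mathbb C(\alpha)$ form a space of dimension at least $\rho-c_1$. Each is determined by $u=\partial\tau\in K\otimes U$, and satisfies $(\alpha_ku)_k\in K\otimes\mathcal H$. So the minors defining $Z$ vanish identically at $P=\alpha$.

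It follows that $Z+\mathbb C\mathbf 1$ contains $\Omega$, so $\dim Z\ge d-1$. Such a cone meets every two-dimensional subspace nontrivially. Choose nonzero $P,Q\in Z$ supported in $\{1,2\}$ and $\{3,4\}$ respectively. Put
$$P^+=\sum_kP_kw_kE_k,\qquad P^-=\sum_kP_k\bar w_kE_k,$$
and define $Q^\pm$ likewise.

Let $N_4$ be the annihilator of all $(uP^+,uP^-)$ with $u\in U_P$ and all $(uQ^+,uQ^-)$ with $u\in U_Q$. Then $N_\infty\subset N_4$. We have
$$P_j^+Q_j^--P_j^-Q_j^+=\sum_{k\in\{1,2\},\ l\in\{3,4\}}P_kQ_l(w_k\bar w_l-\bar w_kw_l)e^{(\alpha_k+\alpha_l)\tau_j}.$$
At a general point of $\Omega$, the right side is an exponential sum in $\tau_j$ with at most four terms. It is nonzero, because its largest exponent with a nonzero coefficient occurs once. So the determinant vanishes for at most three $j$. The vectors annihilated by $N_4$ therefore span at least $2(\rho-c_1)-6$ dimensions, and
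$$\dim N_4\le2m+6.\tag{6}$$

For $5\le k\le d$, define
$$N_k=\{(\ell,\ell')\in N_{k-1}:\ell\cdot E_k=\ell'\cdot E_k=0\}.$$
Then $N_\infty\subset N_d$. Each $N_k$ has a basis with entries in $F_k$, where
$$F_4=\mathbb C(w_l,\bar w_l,E_l:l\le4),\qquad F_k=F_{k-1}(E_k).$$

**Step v: Most indices are generic.** Let $\Gamma\subset K$ be the free abelian group generated by the $\tau_j$. Its rank $\gamma$ is at least $\rho$. Let $s_k$ be the $\mathbb Q$-dimension, modulo constants, of the span of $\{\alpha_l\tau_j:l\le k\}$. For $k\ge5$,
$$\operatorname{td}(F_k/F_{k-1})\le s_k-s_{k-1}\le\gamma.$$

The first inequality is strict for at most $c_2+8$ indices, since $\operatorname{td}F_4\le s_4+8$ and $\operatorname{td}F_d\ge s-c_2$.

If the second is strict, then for some nonzero $\eta\in\Gamma$, the product $\alpha_k\eta$ is a constant plus a rational combination of earlier exponents. Then $\alpha_k\in\mathbb C(\tau,\alpha_1,\dots,\alpha_{k-1})$. This happens for at most $c_1$ indices.

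By (4), at least $d-14$ indices $k\ge5$ satisfy $\operatorname{td}(F_k/F_{k-1})=\gamma$. Call them *good*. For good $k$, the substitution $z^\eta\mapsto e^{\alpha_k\eta}$ embeds the Laurent polynomial ring $F_{k-1}[\Gamma]$ in $K$.

**Step vi: Good indices lower the dimension.** We claim that for good $k$,
$$\dim N_{k-1}-\dim N_k\ge\begin{cases}1&\text{if }N_{k-1}\ne0,\\2&\text{if }\dim N_{k-1}>m+1.\end{cases}\tag{7}$$

Write $F=F_{k-1}$ and $N=N_{k-1}\cap F^{2n}$. Identify $\ell\in F^n$ with $\hat\ell=\sum_j\ell_jz^{\tau_j}$. These polynomials form an $n$-dimensional space $\mathcal M\subset F[\Gamma]$ containing $1$.

Since $k$ is good, the left side of (7) equals the rank of the pairs $(\hat\ell,\hat\ell')$, $(\ell,\ell')\in N$, over the fraction field of $F[\Gamma]$. This proves the first case.

Suppose that this rank is one. By unique factorization, all these pairs are multiples in $F[\Gamma]$ of one coprime pair $(G,G')$. We show that $\dim N\le m+1$.

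*Case 1: $G$ and $G'$ are linearly independent over $F$.* The units of $F[\Gamma]$ are the nonzero scalar multiples of monomials. So one of $G$, $G'$, $G+G'$ is a nonzero nonunit. Let $G_1$ be an irreducible factor of it. The corresponding map, sending $(\ell,\ell')$ to $\hat\ell$, $\hat\ell'$ or $\hat\ell+\hat\ell'$, embeds $N$ in $\mathcal M\cap(G_1)$.

The domain $F[\Gamma]/(G_1)$ has transcendence degree $\gamma-1$ over $F$. The image of $\mathcal M$ contains $1$ and generates its fraction field, so this image has dimension at least $\gamma$. Hence $\dim N\le n-\gamma\le m$.

*Case 2: $G$ and $G'$ are linearly dependent over $F$.* There is then a fixed nonzero $(\beta,\beta')\in F^2$ such that every element of $N$ has the form $(\beta\ell,\beta'\ell)$.

By Step i, $\beta w_l+\beta'\bar w_l$ cannot vanish both for an index in $\{1,2\}$ and for an index in $\{3,4\}$. By symmetry, assume that it is nonzero for $l=1,2$. Then $\beta P^++\beta'P^-$ is a nontrivial combination of $E_1$ and $E_2$, so it has at most one zero entry. Each $\ell$ annihilates $U_P\cdot(\beta P^++\beta'P^-)$, whose span has dimension at least $\rho-c_1-1$. Hence $\dim N\le m+1$. This proves (7).

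By (6) and (7), the dimension is at most $m+1$ after $\lceil(m+5)/2\rceil$ good indices. It is less than $m$ after two more. There are enough good indices, because $m\le d+6$ and $d\ge45$ give
$$\lceil(m+5)/2\rceil+2\le d/2+8\le d-14.$$
Thus $\dim N_d<m$, contradicting (5). Lemma 3 completes the proof. ∎

### A.5 Proof of the Lower Bounds in Theorems 4 and 5

The example in Section 2.1 settles $d=2$, so let $d\ge3$. Fix exponents
$$0=\alpha_1^0<\alpha_2^0<\dots<\alpha_d^0<2\alpha_2^0.$$
For Theorem 5(b), take $\alpha_k^0=\lambda_k-\lambda_1$. For $\alpha$ near $\alpha^0$ with $\alpha_1=0$, and for a large number $L$, consider $f=f_1+iLg$, where
$$f_1=r+\sum_{k=2}^{d-1}u_ke^{\alpha_kt}-\kappa e^{\alpha_dt},\qquad g=\sum_{k=2}^d\gamma_ke^{\alpha_kt}.$$
These two functions are independent when $r\gamma_2\ne0$. We first solve $|f(t_j)|=e^{at_j}$ for an open set of schedules, and then match the phases.

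Call $N$ continuous real equations on a closed box in $\mathbb R^N$ *essential* if they have no solution on the boundary and have nonzero Brouwer degree. Essential systems are solvable, and remain essential under small uniform perturbations.

**Step i: An initial group of times.** Set $r=1$, $u=0$ and $a=0$, and put
$$R(t)=(e^{2at}-f_1(t)^2)^{1/2}=(2\kappa e^{\alpha_dt}-\kappa^2e^{2\alpha_dt})^{1/2}.$$
Fix $z_1<\dots<z_{d-2}$. As a base point, take $\alpha=\alpha^0$, a nonzero $g$ vanishing at all $z_i$, and $0<\kappa<e^{-\alpha_d^0z_{d-2}}$. By Lemma 9, the zeros $z_i$ are simple and all $\gamma_k$ are nonzero. We may assume $\gamma_2>0$.

Fix $\delta_i=2R(z_i)/g'(z_i)$, evaluated at the base point, and put
$$t_0=-\frac{\log L}{\alpha_2^0-\alpha_d^0/2}.$$
For an index set $I\subset\{1,\dots,d-2\}$, impose
$$Lg(z_i)=R(z_i)\ \ (\text{all }i),\qquad Lg(z_i-\delta_i/L)=-R(z_i-\delta_i/L)\ \ (i\in I),\qquad Lg(t_0)=R(t_0).$$
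Each equation implies $|f|=e^{at}$ at the corresponding time. These times are distinct for large $L$.

Rewrite the system as follows. Replace each equation of the second group by its difference from the matching equation of the first. Divide the first group by $L$. Take logarithms in the last equation and divide by $\log L$. As $L\to\infty$, the system converges uniformly near the base point to
$$g(z_i)=0,\qquad\delta_ig'(z_i)=2R(z_i)\ \ (i\in I),\qquad\frac{\alpha_2-\alpha_d/2}{\alpha_2^0-\alpha_d^0/2}=1.\tag{8}$$
The base point solves (8). We show that it is a nondegenerate solution for two choices of unknowns. Dots denote a vector in the kernel of the Jacobian.

*For Theorem 4,* take $I=\{1,\dots,d-2\}$, with unknowns $\gamma_2,\dots,\gamma_d$ and $\alpha_2,\dots,\alpha_{d-1}$. There are $2d-3$ equations and $2d-3$ unknowns, and $R$ is fixed. The last equation gives $\dot\alpha_2=0$. Then $\dot g$ has order at most $2d-4$ and has $d-2$ double zeros. So $\dot g=0$, and the kernel vector vanishes.

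*For Theorem 5(b),* take $I=\{1,2\}$ and $\alpha=\sigma\alpha^0$, with unknowns $\gamma_2,\dots,\gamma_d,\kappa,\sigma$. There are $d+1$ equations and $d+1$ unknowns. The last equation gives $\dot\sigma=0$. The first group then gives $\dot g=\omega g$ for a scalar $\omega$. The second group gives
$$\omega=\frac{\dot\kappa}2\Big(\frac1\kappa-\frac{e^{\alpha_dz_i}}{2-\kappa e^{\alpha_dz_i}}\Big),\qquad i=1,2.$$
The two brackets differ, so $\dot\kappa=\omega=0$.

In both cases we fix $L$ so large that the rewritten system is essential on a small box.

**Step ii: Adding $d$ further times.** Put $h=|f|^2-e^{2at}$. As $t\to-\infty$, its leading term is $-2\kappa e^{\alpha_dt}$, uniformly on the box, because $\alpha_d<2\alpha_2$.

We release the $d$ parameters $u_{d-1},\dots,u_2,r-1,a$ one at a time, in this order. An arbitrarily small value of the new parameter, of suitable sign, reverses the sign of $h$ near $-\infty$:

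- for $u_k$, the new leading term is $2u_ke^{\alpha_kt}$;
- for $r-1$, the limit of $h$ is $r^2-1$;
- for $a$, the limit is $-\infty$ if $a<0$, and $r^2$ if $a>0$.

Let $\Psi(\cdot,0)$ be the current essential system on a box $B$. Let $\eta\ge0$ be the new parameter, oriented so that it reverses the sign. Choose $\eta_0>0$ so small that $\Psi$ is defined on $B\times[0,\eta_0]$ and has no zero on $\partial B\times[0,\eta_0]$.

At a sufficiently negative new time $t$, the function $h(t)$ has one strict sign on $B\times\{0\}$ and the opposite sign on $B\times\{\eta_0\}$. The first sign persists on $B\times\{\eta_1\}$ for some small $\eta_1>0$. On $B\times[\eta_1,\eta_0]$, the system $(\Psi,h(t))$ is homotopic, without boundary zeros, to
$$\big(\Psi(\cdot,0),\ \pm(\eta-(\eta_0+\eta_1)/2)\big).$$
It is therefore essential. On the new box, $h$ again has a uniform sign near $-\infty$, so the procedure can continue.

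We obtain an essential system on $n=3d-3$ times in the first case, and on $n=2d+1$ times in the second.

**Step iii: Matching the phases.** The system remains essential when the times move slightly. So the equations $|f(t_j)|^2=e^{2at_j}$ are solvable, with $r\gamma_2\ne0$, for an open set of $T\in\mathbb R^n$. By Lemma 10, a solution can be chosen analytically in $T$ on a ball. Write
$$f(t_j)=e^{at_j+i\phi_j(T)}$$
with $\phi$ continuous.

For large $b$, the map $T\mapsto T-\phi(T)/b$ is uniformly close to the identity on a smaller closed ball. Its image then contains a fixed ball, and hence a point of $(2\pi/b)\mathbb Z^n$. For the corresponding $T$, we have $f(t_j)=e^{(a+ib)t_j}$ for all $j$. This is an alias.

In the second case, rescaling time by $\sigma$ restores the exponents $\alpha^0$. The converse in Lemma 3 gives both lower bounds. ∎

### A.6 Proof of Theorem 6

**Part (a).** Fix one of the finitely many multiplicity patterns of a real spectrum. Suppose that the schedules of size $n$ carrying an alias with this pattern form a set that is not null. We show that $2n\le3d+1$, which is false for $n=n_d$.

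Apply Lemma 10, freeze $t_1$, and translate it to zero. We obtain an analytic family of aliases with $\mu=a+ib$, on a ball with coordinates $t_2,\dots,t_n$. After multiplication by $e^{-at}$,
$$f(t)=\sum_{k,l}w_{kl}t^le^{\alpha_kt},\qquad f(0)=1,\qquad f(t_j)=e^{ibt_j}.$$
There are $d$ coefficients $w_{kl}$, and they satisfy $\sum_kw_{k0}=1$. So the field $F_1=\mathbb C(\alpha,w,\bar w)$ has transcendence degree at most $3d-2$.

Let $\nu_1,\dots,\nu_r$ be a basis of the additive group generated by the $\alpha_k$ in $K$. Put
$$F_j=F_{j-1}(t_j,e^{\nu_1t_j},\dots,e^{\nu_rt_j}).$$
Let $s_j$ be the $\mathbb Q$-dimension, modulo constants, of the span of $\{\nu_lt_i:i\le j\}$. We claim that
$$\operatorname{td}(F_j/F_{j-1})\le s_j-s_{j-1}.$$

If $s_j-s_{j-1}=r$, use the relation $f(t_j)\overline{f(t_j)}=1$. It is a Laurent polynomial equation over $F_1$ in the $r+1$ new generators, and it is nontrivial by (1).

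If $s_j-s_{j-1}<r$, then $\nu t_j\in F_{j-1}$ for some nonzero integer combination $\nu$ of the $\nu_l$. So $t_j\in F_{j-1}$, and the exponentials contribute at most $s_j-s_{j-1}$. This proves the claim.

Consequently $\operatorname{td}F_n\le3d-2+s_n$. The field $F_n$ has rank $n-1$ and contains every $e^{ibt_j}$.

If $bt_2,\dots,bt_n$ are $\mathbb Q$-independent modulo constants, Lemma 11 for $F_n(b)$ gives
$$s_n+(n-1)+(n-1)\le3d-1+s_n.$$
Otherwise $b\,\ell(t)$ is a nonzero constant for some rational linear form $\ell$, so $b\in F_n$. Any two such forms are proportional, because the $t_j$ are coordinates. Lemma 11 for $F_n$ then gives
$$s_n+(n-2)+(n-1)\le3d-2+s_n.$$
In both cases $2n\le3d+1$. Lemma 3 proves (a).

**Part (b).** For $f=\sum_{k=1}^dw_ke^{\lambda_kt}$ with distinct real exponents, and for $\beta\in\mathbb R$, put
$$\Psi_T(\lambda,w,\beta)=(e^{-i\beta t_j}f(t_j))_j\in\mathbb C^n.$$
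Call a configuration *regular* if the real differential of $\Psi_T$ is surjective there and all entries of its value have modulus one. For $d=1$ and any two times, the configuration $f=1$, $\beta=0$ is regular.

**Step i: Enlarging a regular configuration.** Choose $t_*>\max T$ with $C=f(t_*)\ne0$. Let $g(\sigma)=\sum_lv_le^{\kappa_l\sigma}$ with distinct $\kappa_l>0$. Replace $f(t)$ by $f(t)+g(L(t-t_*))$, and add the times $t_*+\sigma/L$ for $\sigma$ in a finite set $J$. As $L\to\infty$, the new map converges locally in $C^1$ to
$$\Big(\Psi_T,\ \big(e^{-i\beta t_*}(f(t_*)+g(\sigma))\big)_{\sigma\in J}\Big).$$

Suppose that $|C+g(\sigma)|=1$ on $J$, and that $(\kappa,v)\mapsto g|_J$ is a submersion. The limit map is then a submersion by its triangular form. For large $L$, the inverse function theorem gives a nearby regular configuration with the same value. We use two such blocks.

*One exponent and one time.* Take $J=\{0\}$. Choose $v_1$ with $|C+v_1|=1$ that is not a real multiple of a fixed nonzero coefficient of $f$.

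*Two exponents and three times.* Take $J=\{0,1,2\}$ and distinct numbers $z_l=e^{\kappa_l}>1$ close to $1$. The values $\omega_\sigma=C+g(\sigma)$ can be prescribed subject only to
$$z_1z_2\,\omega_0-(z_1+z_2)\,\omega_1+\omega_2=C(z_1-1)(z_2-1).\tag{9}$$
For $|\omega_\sigma|=1$, this describes a quadrilateral with positive side lengths, each less than the sum of the others. So there are infinitely many solutions. If two of the $\omega_\sigma$ coincide, (9) describes a triangle on a fixed nonzero base, which leaves only finitely many solutions. We can therefore choose the $\omega_\sigma$ distinct.

Three distinct points of a circle are not collinear, so $v_1,v_2$ are independent over $\mathbb R$. Variations of $v$ span the kernel of the linear form on the left of (9). On $\partial g/\partial\kappa_l$, that form takes the value $\pm z_l(z_1-z_2)v_l$. These two values span $\mathbb C$ over $\mathbb R$, so the block is a submersion.

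Use the second block $\lfloor(d-1)/2\rfloor$ times, and the first block once if $d$ is even. This gives a regular configuration with $\lfloor(3d+1)/2\rfloor=n_d-1$ times. In it, $\operatorname{Re}f$ and $\operatorname{Im}f$ are independent.

**Step ii: Choosing the frequency.** For all $T'$ near $T$, the image under $\Psi_{T'}$ of a small parameter neighbourhood contains a fixed neighbourhood $O$ of a point of the unit torus. For almost every $T'$, the entries are rationally independent. Kronecker's theorem then gives arbitrarily large $b$ with $(e^{ibt_j'})_j\in O$.

For suitable nearby parameters, we thus have $f(t_j')=e^{i(b+\beta)t_j'}$ for all $j$, with $b+\beta\ne0$. This is an alias. Since $n_d-1\ge d+1$, Lemma 3 proves (b). ∎

### A.7 Proof of Proposition 7

By Lemma 9, $V|_T$ is a hyperplane in $\mathbb R^{d+1}$ whose normal vector $c$ has no zero entry. The entire function $F(s)=\sum_jc_je^{st_j}$ vanishes at the roots of $p$, with multiplicity. Thus
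$$F=pG,\qquad G\text{ entire and without real zeros.}\tag{10}$$
Indeed, if $G(\lambda)=0$ with $\lambda$ real, then $c$ would annihilate all solutions of $(D-\lambda)p(D)f=0$. By Lemma 9, these restrict onto $\mathbb R^{d+1}$.

Aliases on $T$ correspond bijectively to the zeros $\mu$ of $F$ for which some $e^{\mu(t_j-t_1)}$ is not real. There are countably many of these. For each, $f(t)-e^{\mu t}$ has only countably many real zeros. With Lemma 3, this proves (c).

Suppose the differences $t_j-t_1$ are not all integer multiples of one number. Then every nonreal zero of $F$ gives an alias. The function $F$ has exponential type and is not a polynomial times a single exponential. By Hadamard's factorization theorem it has infinitely many zeros, and by (10) only finitely many are real. So an alias exists.

Otherwise, write $t_j=t_1+k_j\Delta$ with integers $k_j$ whose greatest common divisor is one. The powers $z^{k_j}$ of a nonzero number $z$ are all real only if $z$ is real. So an alias exists exactly when
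$$q(z)=\sum_jc_jz^{k_j}$$
has a nonreal root. By (10), $q$ has $d$ positive roots, counted with multiplicity. In the situation of (a), $\deg q\le d+1$, so all roots are real. This proves (a).

In the situation of (b), there is no alias. Hence the times are commensurable, and all roots of $q$ are real and nonzero. Descartes' rule, applied to $q(z)$ and $q(-z)$, gives
$$\sum_j(k_{j+1}-k_j)=\deg q\le\sum_j\min\{k_{j+1}-k_j,\,2\}.$$
So every $k_{j+1}-k_j$ is $1$ or $2$. ∎

### A.8 Proof of Theorem 8

**Step i: $H$ is positive definite.** Write $\theta^*=(x_0,A)$, and suppose that $v^\top Hv=0$ for $v=(v_0,B)$. Then $z(t)=S(t)v$ vanishes at $d+1$ support points $t_j$. Define $c$, $F$ and $G$ from these points as in (10).

Let $(x_\varepsilon,A_\varepsilon)=\theta^*+\varepsilon v$, and let $p_\varepsilon$ be the characteristic polynomial of $A_\varepsilon$. By the Cayley–Hamilton theorem,
$$\sum_jc_je^{A_\varepsilon t_j}x_\varepsilon=F(A_\varepsilon)x_\varepsilon=G(A_\varepsilon)\,(p-p_\varepsilon)(A_\varepsilon)\,x_\varepsilon.$$
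Differentiating at $\varepsilon=0$ gives $G(A)\dot p(A)x_0=0$, where $\dot p=\partial_\varepsilon p_\varepsilon|_{\varepsilon=0}$. By (10), $G(A)$ is invertible. Since $\deg\dot p<d$, A1 gives $\dot p=0$.

Differentiating $p_\varepsilon(D)e^{A_\varepsilon t}x_\varepsilon=0$ now gives $p(D)z=0$. By Lemma 9, $z\equiv0$. Since $z(0)=v_0$ and $z'=Az+Bx(t)$, A1 gives $v=0$.

**Step ii: The limit theorems.** The rest is the standard least squares argument (Jennrich, 1969). Let $\psi(t,\theta)$ be smooth. By B3 and equicontinuity, $n^{-1}\sum_i\psi(t_{ni},\theta)$ converges to $\int\psi\,d\xi$ uniformly on $\Theta$.

The average $n^{-1}\sum_i\epsilon_i^\top\psi(t_{ni},\theta)$ has mean zero, variance $O(1/n)$, and Lipschitz constant $O_p(1)$ in $\theta$. So it tends to zero uniformly in probability.

It follows that $M_n(\theta)-M_n(\theta^*)$ converges uniformly in probability to
$$\int\|x(t;\theta)-x(t;\theta^*)\|^2\,d\xi(t).$$
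This function is continuous and, by B3, vanishes only at $\theta^*$. Compactness of $\Theta$ gives consistency.

The same two facts show that $\nabla^2M_n\to2H$ in probability, uniformly on shrinking neighbourhoods of $\theta^*$. Since $S$ is bounded, the Lindeberg–Feller theorem gives
$$\sqrt n\,\nabla M_n(\theta^*)=-\frac2{\sqrt n}\sum_iS(t_{ni})^\top\epsilon_i\xrightarrow{d}N(0,4W).$$
By B1, $\nabla M_n(\hat\theta_n)=0$ with probability tending to one. Taylor's formula and Slutsky's theorem finish the proof. ∎

## References

- J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.
- E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67:5–42, 1988.
- C. Casolo, S. Becker and N. Kilbertus. Identifiability challenges in sparse linear ordinary differential equations. *ICLR*, 2026. arXiv:2506.09816.
- W. J. Culver. On the existence and uniqueness of the real logarithm of a matrix. *Proceedings of the AMS*, 17:1146–1151, 1966.
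- A. Cuyt and W.-s. Lee. How to get high resolution results from sparse and coarsely sampled data. arXiv:1710.09694, 2017.
- X. Duan, J. E. Rubin and D. Swigon. Identification of affine dynamical systems from a single trajectory. *Inverse Problems*, 36, 2020.
- R. I. Jennrich. Asymptotic properties of non-linear least squares estimators. *Annals of Mathematical Statistics*, 40:633–643, 1969.
- J. Kirby. The theory of the exponential differential equations of semiabelian varieties. *Selecta Mathematica*, 15, 2009. arXiv:0708.1352.
- P. Koiran, N. Portier and S. Tavenas. A Wronskian approach to the real τ-conjecture. *Journal of Symbolic Computation*, 68, 2015.
- V. Oussa. What time reveals: Open problems in dynamical sampling posed by Akram Aldroubi. arXiv:2612.42389, 2026.
- Y. Pan and H. Bölcskei. Recovering governing equations from solution data: Identifiability bounds for linear and nonlinear ODEs. arXiv:2606.27285, 2026.
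- G. Pólya and G. Szegő. *Problems and Theorems in Analysis II*. Springer, 1976.
- X. Qiu, T. Xu, B. Soltanalizadeh and H. Wu. Identifiability analysis of linear ordinary differential equation systems with a single trajectory. *Applied Mathematics and Computation*, 430, 2022.
- J. Schaa and T. Berger. Data-based analysis of relative degree and zero dynamics in linear systems. arXiv:2601.05395, 2026.
- E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12:553–583, 2002.
- S. Stanhope, J. E. Rubin and D. Swigon. Identifiability of linear and linear-in-parameters dynamical systems from a single trajectory. *SIAM Journal on Applied Dynamical Systems*, 13:1792–1815, 2014.
- Y. Wang, W. Huang, M. Gong, X. Geng, T. Liu, K. Zhang and D. Tao. Identifiability and asymptotics in learning homogeneous linear ODE systems from discrete observations. *Journal of Machine Learning Research*, 25, 2024a. arXiv:2210.05955.
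- Y. Wang, B. Huang, W. Huang, X. Geng and M. Gong. Identifiability analysis of linear ODE systems with hidden confounders. *NeurIPS*, 2024b. arXiv:2410.21917.
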